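# A SHORT PROOF OF THE ORACLE INEQUALITY FOR CONDITIONAL DISTRIBUTION FUNCTION ESTIMATION, WITH OR WITHOUT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$, and let $F(x,y)=\mathbb P(Y\le y\mid X=x)$. Brunel, Comte and Lacour showed that a penalized least squares estimator of $F$ satisfies an oracle inequality in which only the dimension in the $x$-direction is penalized. Their proof rests on Talagrand's inequality and on a comparison of empirical and integrated norms. We give a proof of less than a page, whose only probabilistic tools are Hoeffding's lemma and two Gaussian integrals. It needs fewer assumptions and yields smaller constants. We then extend the argument to right-censored responses, for both penalties proposed by these authors.

**AMS subject classification.** 62N02, 62G07.

**Keywords.** Censored data. Conditional distribution function. Model selection. Oracle inequality.

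## 1. Introduction

Let $(X,Y)$ be a pair of real random variables with a joint density, and let $f_X$ be the density of $X$. From $n$ independent copies of the pair, one wishes to estimate
$$F(x,y)=\mathbb P(Y\le y\mid X=x)$$
on a compact set $A=A_1\times A_2$. Brunel, Comte and Lacour (2008), hereafter BCL, minimize a least squares contrast over tensor product spaces and choose the space by penalization. Their main result, Theorem 1, bounds the risk by the best sum of squared bias and penalty. The penalty does not involve the dimension in the $y$-direction, which is why $F$ can be estimated at a univariate rate. Their Theorem 3 is the counterpart for censored data. Our references are to the April 2008 preprint; the work was later published as Brunel et al. (2010).

The proof of BCL controls an empirical process over balls of an integrated norm by the inequality of Talagrand (1996). The loss is an empirical norm, so the two norms must be compared on the largest model. This calls for a deviation bound from a companion paper and for a separate study of the estimator where the comparison fails. Under censoring, they also use uniform bounds for the Kaplan–Meier estimator that go back to Bitouzé et al. (1999).

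We use none of these results. Once the covariates and the level $y$ are fixed, the indicators $\mathbb 1_{\{Y_i\le y\}}$ are independent Bernoulli variables, and the exponential moment of their projection on a subspace can be bounded in one line. The selected model is common to all levels, so one cannot simply apply a scalar oracle inequality at each $y$. But the noise term can only increase if each $y$ is allowed its own worst model. After this step, a geometric series finishes the proof.

The devices we combine are known. The closest work is that of Plancade (2013), who proves an oracle inequality conditionally on the design for estimating $F$ from current status data. There the response is scalar and the penalty involves the full dimension of the tensor product. Model selection on a fixed design is studied by Baraud (2000). Adjoining the regression vector to each model is standard in Gaussian model selection, see Giraud (2021, Chapter 2). The linearization of a quadratic form by a Gaussian vector is taken from Hsu et al. (2012), whose Remark 2 contains our inequality (9). Under censoring we need a variance-dependent form of it; see Bellec (2019) for related bounds. Finally, our treatment of the estimated weights uses the martingale method of Gill (1980), which Yang (1992) applied to the ratio of a survival function to its product-limit estimator. Every estimate of this kind that we need is proved below.

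Section 2 presents the estimator and the main theorem, and Section 3 the censored version. Section 4 contains the proofs. The proof of the main theorem is Section 4.1 alone. We do not revisit the minimax lower bound of BCL.

## 2. The uncensored case

**2.1. Estimation procedure.** Let $\ell>0$ be the Lebesgue measure of $A_2$. We are given a finite family $(S^{(1)}_m)_{m\in\mathcal M_n}$ of distinct linear spaces of bounded functions vanishing outside $A_1$, with finite dimensions $D_m\ge1$. We are also given one finite-dimensional space $\mathcal S_n^{(2)}$ of bounded functions vanishing outside $A_2$. The models are $S_m=S_m^{(1)}\otimes\mathcal S_n^{(2)}$, and the contrast is
$$\gamma_n(t)=\frac1n\sum_{i=1}^n\int_{A_2}\big(t^2(X_i,y)-2t(X_i,y)\mathbb 1_{\{Y_i\le y\}}\big)\,dy. \tag{1}$$
Let $\hat F_m$ minimize $\gamma_n$ over $S_m$, let $\hat m$ minimize $\gamma_n(\hat F_m)+\mathrm{pen}(m)$, and set $\tilde F=\hat F_{\hat m}$. Minimizers exist, as in any finite-dimensional least squares problem, and any measurable choice will do. We use only that $\tilde F\in S_{\hat m}$ and
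$$\gamma_n(\tilde F)+\mathrm{pen}(\hat m)\le\gamma_n(t)+\mathrm{pen}(m)\qquad\text{for all } m\in\mathcal M_n,\ t\in S_m. \tag{2}$$
As in BCL, the loss is measured by
$$\|t\|_n^2=\frac1n\sum_{i=1}^n\int t^2(X_i,y)\,dy,$$
and $d(F\mathbb 1_A,S_m)$ denotes the distance in $L^2(A,dx\,dy)$.

**2.2. Assumptions.** Put $\mathcal D_n=\max_mD_m$. BCL work under the following conditions.

- [$\mathcal A1$] On $A_1$, $0<f_0\le f_X\le\|f_X\|_\infty<\infty$.
- [M1] $\mathcal D_n\le n$.
- [M2] $\|s\|_\infty^2\le\phi_1D_m\int s^2$ for all $m$ and all $s\in S_m^{(1)}$.
- [M3] If $D_m\le D_{m'}$, then $S_m^{(1)}\subset S_{m'}^{(1)}$.

Without censoring we need only the upper bound on $f_X$ and one consequence of [M3], namely that the dimensions $D_m$ are distinct.

**2.3. Main result.** Write $\mathbb E_X$ for the conditional expectation given $X_1,\dots,X_n$.

**Theorem 1.** *Suppose that the $D_m$ are distinct and that $\mathrm{pen}(m)\ge\ell D_m/n$ for all $m$. Then, almost surely,*
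$$\mathbb E_X\|F\mathbb 1_A-\tilde F\|_n^2\le2\min_{m\in\mathcal M_n}\Big\{\inf_{t\in S_m}\|F\mathbb 1_A-t\|_n^2+\mathrm{pen}(m)\Big\}+\frac{9\ell}n. \tag{3}$$
*If moreover $f_X$ is bounded on $A_1$, then*
$$\mathbb E\|F\mathbb 1_A-\tilde F\|_n^2\le2\min_{m\in\mathcal M_n}\Big\{\|f_X\|_\infty\,d^2(F\mathbb 1_A,S_m)+\mathrm{pen}(m)\Big\}+\frac{9\ell}n. \tag{4}$$

This contains Theorem 1 of BCL, in which the penalty is $K_0\ell D_m/n$, the leading constant is $\max(5\|f_X\|_\infty,6)$, and the remainder is $C'/n$ with $C'$ depending on $\phi_1,\ell,f_0$. Their proof takes $K_0=18$, whereas their simulations use $K_0=1$. Here every $K_0\ge1$ is covered. Their deduction of rates over anisotropic Besov spaces applies unchanged.

**Remark 1.** Avoiding the comparison of norms is what allows us to cover the whole range [M1]. Take a uniform design on $[0,1]$, with $n$ a power of two and the histograms with $n$ equal bins as the largest space. On that space, the empirical norm dominates a positive multiple of the integrated norm only if no bin is empty, an event of probability $n!/n^n$. The comparison quoted as Proposition 3 in BCL therefore needs more than [M1]. Theorem 1 shows that their oracle inequality nevertheless holds as stated.

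## 3. The censored case

Now let the $Y_i$ be positive. Let $C_1,\dots,C_n$ be positive i.i.d. variables with distribution function $G$, independent of the pairs $(X_i,Y_i)$. One observes $X_i$, $Z_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$. We write $\bar G=1-G$.

**3.1. Estimation procedure.** The additional assumption is

- [$\mathcal A2$] $\bar G\ge c_G>0$ on $A_2$.

BCL estimate $\bar G$ by the modified Kaplan–Meier estimator of Lo et al. (1989),
$$\hat{\bar G}(y)=\prod_{p:\,Z_{(p)}\le y}\Big(\frac{n-p+1}{n-p+2}\Big)^{1-\delta_{(p)}}, \tag{5}$$
where $Z_{(1)}\le\dots\le Z_{(n)}$ and $\delta_{(p)}$ is the indicator attached to $Z_{(p)}$. The true and estimated weights are $w_i=\delta_i/\bar G(Z_i)$ and $\hat w_i=\delta_i/\hat{\bar G}(Z_i)$, with $0/0=0$. The estimator $\tilde F$ is defined as in Section 2.1, with $\hat w_i\mathbb 1_{\{Z_i\le y\}}$ replacing $\mathbb 1_{\{Y_i\le y\}}$ in (1).

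**3.2. Risk bound.**

**Theorem 2.** *Assume* [$\mathcal A1$], [$\mathcal A2$], [M2], [M3] *and $\mathcal D_n\le\sqrt n$. Let $\mathrm{pen}(m)\ge18\,\ell\,\Xi D_m/n$ for all $m$, where*
$$\Xi=\frac1{c_G}\qquad\text{or}\qquad\Xi=\frac{\phi_1}{f_0}\,\mathbb E\Big(\frac{\delta_1}{\bar G^2(Z_1)}\Big)<\infty.$$
*Then*
$$\mathbb E\|F\mathbb 1_A-\tilde F\|_n^2\le\min_{m\in\mathcal M_n}\Big\{5\|f_X\|_\infty\,d^2(F\mathbb 1_A,S_m)+4\,\mathrm{pen}(m)\Big\}+\frac\ell n\Big(\frac{148}{c_G^3}+\frac{480\,\phi_1}{f_0\,c_G}\Big). \tag{6}$$
*For $\Xi=1/c_G$, the term containing $\phi_1$ may be omitted, and* [M2], *the lower bound on $f_X$ and the bound on $\mathcal D_n$ are not needed.*

This contains Theorem 3 of BCL, with an explicit remainder.

## 4. Proofs

We denote by $|\cdot|$ and $\langle\cdot,\cdot\rangle$ the Euclidean norm and scalar product of $\mathbb R^n$, and by $g$ a standard Gaussian vector of $\mathbb R^n$ independent of everything else. Recall that $\mathbb Ee^{\langle a,g\rangle}=e^{|a|^2/2}$ and that $\mathbb Ee^{\lambda g_1^2}=(1-2\lambda)^{-1/2}$ for $\lambda<1/2$.

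The lemma of Hoeffding (1963) states that a centered variable $W$ with values in an interval of length one satisfies $\mathbb Ee^{sW}\le e^{s^2/8}$ for all real $s$. Also, by Jensen's inequality, finitely many bounded variables $W_k$ satisfy
$$\mathbb E\max_kW_k\le\log\sum_k\mathbb Ee^{W_k}. \tag{7}$$

**4.1. Proof of Theorem 1.** We work conditionally on $X_1,\dots,X_n$ and fix $m$ and $t\in S_m$. For $y\in A_2$, define vectors of $\mathbb R^n$ by
$$\theta_i=\mathbb 1_{A_1}(X_i)F(X_i,y),\qquad\varepsilon_i=\mathbb 1_{A_1}(X_i)\mathbb 1_{\{Y_i\le y\}}-\theta_i,$$
$$u_i=\tilde F(X_i,y)-\theta_i,\qquad h_i=t(X_i,y)-\theta_i.$$
Let $V_k=\{(s(X_i))_{i\le n}:s\in S_k^{(1)}\}$, and let $P_k$ be the orthogonal projection onto $V_k+\mathbb R\theta$. It depends only on $y$ and the design, and has rank at most $D_k+1$. We omit the variable $y$, and $\int$ stands for $\int_{A_2}dy$.

Up to a term that does not depend on $t$, $n\gamma_n(t)$ equals $\int(|h|^2-2\langle h,\varepsilon\rangle)$. Thus (2) reads
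$$\int\big(|u|^2-2\langle u,\varepsilon\rangle\big)+n\,\mathrm{pen}(\hat m)\le\int\big(|h|^2-2\langle h,\varepsilon\rangle\big)+n\,\mathrm{pen}(m).$$
For every $y$, the vector $u$ lies in the range of $P_{\hat m}$. Hence $2\langle u,\varepsilon\rangle\le\eta|u|^2+\eta^{-1}|P_{\hat m}\varepsilon|^2$ for $0<\eta<1$. Replacing $\hat m$ by the worst index at each $y$, we get
$$(1-\eta)\int|u|^2\le\int\big(|h|^2-2\langle h,\varepsilon\rangle\big)+n\,\mathrm{pen}(m)+\int\max_k\Big(\frac{|P_k\varepsilon|^2}\eta-\frac{n\,\mathrm{pen}(k)}\ell\Big). \tag{8}$$

Fix $y$. The $\varepsilon_i$ are independent and centered, and each lies in an interval of length one. Hoeffding's lemma, applied for fixed $g$, gives
$$\mathbb E_Xe^{|P_k\varepsilon|^2}=\mathbb E_Xe^{\sqrt2\langle P_kg,\varepsilon\rangle}\le\mathbb E_Xe^{|P_kg|^2/4}\le2^{(D_k+1)/2}. \tag{9}$$
Since the $D_k$ are distinct positive integers, (7) yields
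$$\mathbb E_X\max_k\Big(|P_k\varepsilon|^2-\frac{D_k}2\Big)\le\log\sum_{D\ge1}2^{(D+1)/2}e^{-D/2}=\log\frac2{\sqrt e-\sqrt2}<\frac94.$$

Now take $\eta=1/2$ in (8). As $\mathbb E_X\langle h,\varepsilon\rangle=0$ and $n\,\mathrm{pen}(k)/\ell\ge D_k$, we obtain
$$\frac12\,\mathbb E_X\int|u|^2\le\int|h|^2+n\,\mathrm{pen}(m)+\frac{9\ell}2.$$
Multiplying by $2/n$ gives (3). For deterministic $t\in S_m$ we have $\mathbb E\|F\mathbb 1_A-t\|_n^2\le\|f_X\|_\infty\iint_A(F-t)^2$, and (4) follows. $\square$

**4.2. Proof of Theorem 2.** Put $b=1/c_G\ge1$, $\kappa=\phi_1/f_0$ and $\tau=\max A_2$. Fix $m$ and a deterministic $t\in S_m$. Keep $\theta,u,h,V_k,P_k$ as above, and set
$$\xi_i=\mathbb 1_{A_1}(X_i)\,w_i\mathbb 1_{\{Z_i\le y\}},\qquad\varepsilon=\xi-\theta,\qquad r_i=\mathbb 1_{A_1}(X_i)(\hat w_i-w_i)\mathbb 1_{\{Z_i\le y\}}.$$
Since $Y_i$ has a density, $\mathbb E(\delta_i\mid X_i,Y_i)=\bar G(Y_i)$ almost surely. Given the design, the $\xi_i$ are therefore independent, with means $\theta_i$ and values in $[0,b]$. Their variances are at most $v(X_i)$, where
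$$v(x)=\mathbb E\big(w_1^2\mathbb 1_{\{Z_1\le\tau\}}\mid X_1=x\big)\le bF(x,\tau)\le b.$$
Let $\Pi_k$ be the orthogonal projection onto $V_k$. As $P_k-\Pi_k$ is an orthogonal projection of rank at most one,
$$\mathbb E_X|P_k\varepsilon|^2\le\sum_i(P_k)_{ii}\,v(X_i)\le T_k+b,\qquad\text{where }T_k=\sum_i(\Pi_k)_{ii}\,v(X_i). \tag{10}$$

The derivation of (8) was algebraic, so it holds here with $\varepsilon+r$ in place of $\varepsilon$. Take $\eta=3/4$ and use
$$-2\langle h,r\rangle\le\tfrac14|h|^2+4|r|^2,\qquad\tfrac43|P_k(\varepsilon+r)|^2\le\tfrac32|P_k\varepsilon|^2+12|r|^2.$$
Together with (10), this gives
$$\begin{aligned}\frac14\,\mathbb E\int|u|^2\le{}&\frac54\,\mathbb E\int|h|^2+n\,\mathrm{pen}(m)+\frac32\int\mathbb E\max_k\big(|P_k\varepsilon|^2-8\,\mathbb E_X|P_k\varepsilon|^2\big)\\&+12\ell\Big(b+\mathbb E\max_k\big(T_k-\tfrac32\Xi D_k\big)\Big)+16\,\mathbb E\int|r|^2.\end{aligned} \tag{11}$$
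If $\Xi=b$, then $T_k\le b\operatorname{tr}\Pi_k\le\Xi D_k$, so the second maximum is negative. The remaining terms are handled by three lemmas, proved below.

**Lemma 1.** *Let $\xi$ have independent coordinates with values in $[0,b]$, and let $\varepsilon=\xi-\mathbb E\xi$. For any finite family $(P_k)$ of deterministic orthogonal projections with nested ranges,*
$$\mathbb E\max_k\big(|P_k\varepsilon|^2-8\,\mathbb E|P_k\varepsilon|^2\big)\le6b^2.$$

**Lemma 2.** *Under the assumptions of Theorem 2, with the second choice of $\Xi$,*
$$\mathbb E\max_k\big(T_k-\tfrac32\Xi D_k\big)\le10\kappa b.$$

**Lemma 3.** *Under* [$\mathcal A2$],
$$\mathbb E\sum_{i=1}^n(\hat w_i-w_i)^2\mathbb 1_{\{Z_i\le\tau\}}\le b^2(b-1).$$

By [M3], Lemma 1 applies conditionally on the design for each $y$. The last three terms of (11) thus add up to at most
$$\ell\,(9b^2+12b+120\kappa b+16b^3)\le\ell\,(37b^3+120\kappa b),$$
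and the term in $\kappa$ is absent if $\Xi=b$. Multiplying (11) by $4/n$ and bounding the bias as in Section 4.1 gives (6). $\square$

**4.3. Proof of Lemma 1.** By scaling we may take $b=1$. Let $P$ be an orthogonal projection, $\xi'$ an independent copy of $\xi$, and $\Delta=\xi-\xi'$. The $\Delta_i$ are independent and symmetric, with $|\Delta_i|\le1$ and $\mathbb E\Delta_i^2=2\operatorname{Var}\xi_i$. Jensen's inequality and the bound $\cosh x\le e^{x^2/2}$ give
$$\mathbb Ee^{|P\varepsilon|^2/4}\le\mathbb Ee^{|P\Delta|^2/4}=\mathbb Ee^{\langle Pg,\Delta\rangle/\sqrt2}\le\mathbb Ee^{\sum_i\Delta_i^2(Pg)_i^2/4}=\mathbb E\det(I-B/2)^{-1/2},$$
where $B=P\operatorname{diag}(\Delta_i^2)P$. The eigenvalues of $B$ lie in $[0,1]$, and $\operatorname{tr}B=\sum_iP_{ii}\Delta_i^2$. On $[0,1]$, convexity gives $2^{-x}\le1-x/2$ and $2^{x/2}\le1+x/2$. Hence
$$\mathbb Ee^{|P\varepsilon|^2/4}\le\mathbb E\,2^{\operatorname{tr}B/2}\le\prod_i\big(1+P_{ii}\operatorname{Var}\xi_i\big)\le e^{\mathbb E|P\varepsilon|^2}. \tag{12}$$

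Group the indices $k$ according to the integer part $j$ of $\mathbb E|P_k\varepsilon|^2$. In each nonempty group, let $Q_j$ be the projection with the largest range. By (7) and (12),
$$\mathbb E\max_k\Big(\frac{|P_k\varepsilon|^2}4-2\,\mathbb E|P_k\varepsilon|^2\Big)\le\mathbb E\max_j\Big(\frac{|Q_j\varepsilon|^2}4-2j\Big)\le\log\sum_{j\ge0}e^{1-j}<\frac32.\qquad\square$$

**4.4. Proof of Lemma 2.** On the largest of the spaces $S_k^{(1)}$, consider the bilinear forms
$$(s,s')_f=\mathbb E\,s(X_1)s'(X_1),\qquad(s,s')_n=\frac1n\sum_is(X_i)s'(X_i).$$
By [M2] and [$\mathcal A1$], $\|s\|_\infty^2\le\kappa D_k(s,s)_f$ on $S_k^{(1)}$. So every $f$-orthonormal basis $(e_j)$ of $S_k^{(1)}$ satisfies $\sum_je_j^2\le\kappa D_k$.

Let $\Gamma$ be the squared Frobenius norm of the matrix of $(\cdot,\cdot)_n-(\cdot,\cdot)_f$ in an $f$-orthonormal basis of the largest space. It does not depend on the basis. Summing the variances of the entries in a deterministic basis, we find
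$$\mathbb E\Gamma\le\frac1n\,\mathbb E\Big(\sum_je_j^2(X_1)\Big)^2\le\frac{\kappa\mathcal D_n^2}n\le\kappa.$$

Given $k$, choose an $f$-orthonormal basis $(e_j)$ of $S_k^{(1)}$ that is also orthogonal for $(\cdot,\cdot)_n$, and put $\lambda_j=(e_j,e_j)_n$. Completing this basis shows that $\sum_j(\lambda_j-1)^2\le\Gamma$. The vectors $(e_j(X_i)/\sqrt{n\lambda_j})_{i\le n}$ with $\lambda_j>0$ form an orthonormal basis of $V_k$, so
$$T_k=\sum_{j:\,\lambda_j>0}\frac1{n\lambda_j}\sum_ie_j^2(X_i)\,v(X_i).$$
The terms with $\lambda_j\ge2/3$ add up to at most $\frac32\kappa D_k\bar v$, where $\bar v=n^{-1}\sum_iv(X_i)$. Each other term is at most $b\le9b(\lambda_j-1)^2$. Since $\Xi\ge\kappa\,\mathbb E\bar v$ and $D_k\le\sqrt n$,
$$\max_k\big(T_k-\tfrac32\Xi D_k\big)\le\tfrac32\kappa\sqrt n\,|\bar v-\mathbb E\bar v|+9b\Gamma.$$
As $\operatorname{Var}\bar v\le b^2/(4n)$, the right-hand side has expectation at most $10\kappa b$. $\square$

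**4.5. Proof of Lemma 3.** We use the isometry for counting process integrals (Andersen et al. 1993, Chapter II). If $N$ has bounded predictable intensity $R$, $H$ is bounded and predictable, and $\sigma$ is a bounded stopping time, then $\int_0^\sigma H\,(dN-R\,ds)$ has mean zero and second moment $\mathbb E\int_0^\sigma H^2R\,ds$.

We first pass to exponential censoring times, which also takes care of any atoms of $G$. We may assume that $C_i=G^{-1}(1-e^{-U_i})$, where $G^{-1}$ is the quantile function and the $U_i$ are independent standard exponential variables, independent of the $Y_i$. Condition on the $Y_i$ and set
$$a_i=-\log\bar G(Y_i)\in[0,\infty],\qquad\zeta_i=U_i\wedge a_i,\qquad R(s)=\#\{i:\zeta_i\ge s\}.$$
Almost surely, no $Y_i$ equals another $Y_j$ or any $C_j$, and $C_j<Y_i$ if and only if $U_j<a_i$. Break ties among censored observations according to the $U_j$, which does not affect (5). A censored observation $j$ of rank $p$ then has $n-p+1=R(\zeta_j)$. Define
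$$M(s)=\exp\big(-(s\wedge\max_i\zeta_i)\big)\prod_{j:\,\delta_j=0,\ \zeta_j\le s}\Big(1+\frac1{R(\zeta_j)}\Big),$$
so that $0<M\le n+1$. Put $L=\log b$. If $\delta_i=1$ and $Z_i\le\tau$, then $\zeta_i=a_i\le L$, $w_i=e^{a_i}\le b$ and $\hat w_i=w_iM(\zeta_i)$. Therefore
$$\sum_i(\hat w_i-w_i)^2\mathbb 1_{\{Z_i\le\tau\}}\le b^2\sum_i\big(M(\zeta_i\wedge L)-1\big)^2. \tag{13}$$

In the filtration generated by the processes $\mathbb 1_{\{U_j\le s\}}$, the $\zeta_i$ are stopping times, and $N(s)=\#\{j:\delta_j=0,\ \zeta_j\le s\}$ has intensity $R$. By the definition of $M$,
$$M(\sigma)-1=\int_0^\sigma\frac{M(s-)\mathbb 1_{\{R(s)>0\}}}{R(s)}\,\big(dN(s)-R(s)\,ds\big).$$
For every bounded stopping time $\sigma$ we thus have $\mathbb EM(\sigma)=1$ and
$$\mathbb E\big(M(\sigma)-1\big)^2=\mathbb E\int_0^\sigma\frac{M^2(s)\mathbb 1_{\{R(s)>0\}}}{R(s)}\,ds. \tag{14}$$
For deterministic $\sigma$, this gives $\mathbb EM^2(\sigma)\le1+\int_0^\sigma\mathbb EM^2(s)\,ds$. Hence $\mathbb EM^2(s)\le e^s$ by Gronwall's lemma.

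Finally, sum (14) over the stopping times $\sigma=\zeta_i\wedge L$. Each $s\le L$ is counted $R(s)$ times, which cancels the denominator:
$$\sum_i\mathbb E\big(M(\zeta_i\wedge L)-1\big)^2\le\int_0^L\mathbb EM^2(s)\,ds\le b-1.$$
Combining this with (13) and integrating over the $Y_i$ proves the lemma. $\square$

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117**, 467-493.

Bellec, P. C. (2019). Concentration of quadratic forms under a Bernstein moment assumption. arXiv:1901.08736.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky-Kiefer-Wolfowitz type inequality for the Kaplan-Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* **35**, 735-763.

Brunel, E., Comte, F. and Lacour, C. (2008). Nonparametric conditional cumulative distribution function estimation in presence of censoring. Preprint, April 2008.

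Brunel, E., Comte, F. and Lacour, C. (2010). Minimax estimation of the conditional cumulative distribution function. *Sankhyā A* **72**, 293-330.

Gill, R. D. (1980). *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124, Amsterdam.

Giraud, C. (2021). *Introduction to High-Dimensional Statistics*, 2nd edition. CRC Press, Boca Raton.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* **17**, no. 52. Numbering as in arXiv:1110.2842.

Lo, S. H., Mack, Y. P. and Wang, J. L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan-Meier estimator. *Probab. Theory Related Fields* **80**, 461-473.

Plancade, S. (2013). Adaptive estimation of the conditional cumulative distribution function from current status data. *J. Statist. Plann. Inference* **143**. arXiv:1110.5927.

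Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126**, 505-563.

Yang, S. (1992). Some inequalities about the Kaplan-Meier estimator. *Ann. Statist.* **20**, 535-544.
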